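# Size-Uniform Approximation Capabilities of Order-$k$ GNNs: The Rate Is $\tilde\Theta(1/k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how accurately one graph neural network (GNN) of order $k$ can approximate a cut-Lipschitz target on graphs of every size. The worst-case error lies between $c/k$ and $C\log^2k/k$. The classical inverse counting lemma gives only $O(1/\sqrt{\log k})$. We obtain the upper bound from an exact result about graph limits: homomorphism densities of treewidth $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ determine, up to isomorphism, the part of any graphon with eigenvalues of modulus at least $\varepsilon$. The main obstacle is that a graphon can have continuous symmetries which this many anchor nodes cannot break. We show that moving the anchors gives access to every direction of the large eigenspaces, and that the remaining ambiguity consists of true symmetries.

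## 1 Introduction

Graph regression is the task of predicting a number from a graph. When training and test graphs differ in size, a single set of weights must represent the target at all sizes. Natural targets are the functions that are Lipschitz in the cut distance, such as motif densities and the normalized maximum cut [15].

Higher-order GNNs keep a representation for each $k$-tuple of nodes [18], so their cost on $N$ nodes grows as $N^k$. They become universal as $k\to\infty$, both at a fixed size [2, 16] and across sizes [14, 22]. Morris et al. [19, Challenges II.1, II.3, II.5] call for expressivity results that are quantitative, uniform in the graph size, and related to cost. We address the following questions: *How fast does the size-uniform error decrease with the order? How much of a graph limit does a given order determine?*

*Existing bounds.* Graphons with the same $k$-node densities are within cut distance $O(1/\sqrt{\log k})$ [6]. This guarantees accuracy $\varepsilon$ at order $\exp(O(\varepsilon^{-2}))$, and we know of no better published bound that is independent of the graph size. Dahan et al. [8] show that order $O(\varepsilon^{-1}\log N)$ suffices in the stronger edit distance. Pikhurko and Verbitsky [20] show that the factor $\log N$ is necessary there.

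*Symmetries of the limit.* A continuous network that serves all sizes must also handle graphons. The standard approach is to mark anchor nodes until they span the large eigenspaces [3]. It can require $\Omega(\varepsilon^{-2})$ anchors (Section 3), so a better rate must cope with symmetries that stay unbroken.

**Contributions.**

1. We prove that every vector in the eigenspaces above $\varepsilon$ can be computed from $O(\varepsilon^{-1}\log(2/\varepsilon))$ anchors, if the anchors may depend on the vector (Theorem 1).
2. We prove that $O(\log d)$ variables ranging over arbitrary vectors identify a compactly supported distribution in dimension $d$, whatever its symmetries (Theorem 2).
3. We deduce exact recovery of the large spectral part of a graphon (Theorem 3) and the approximation rate $\tilde\Theta(1/k)$ (Corollary 1).

## 2 Preliminaries

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We write $T_W$ for its integral operator, $t(H,W)$ for the homomorphism density of a simple graph $H$, and $\delta_\square$ for the cut distance [15]. Graphs are identified with their step graphons. We write $U\sim_kW$ if $t(H,U)=t(H,W)$ for all simple $H$ of treewidth less than $k$. The letters $c,C$ denote positive absolute constants, and $0<\varepsilon\le 1/2$. Proofs are in the Appendix.

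### 2.1 Higher-order networks

**Definition 1 (Order-$k$ GNN).** The initial feature of a node tuple $(v_1,\dots,v_k)$ lists its adjacencies. A layer applies a continuous map to the current feature together with its $k$ averages over one coordinate. The output is a continuous function of the average final feature. None of these maps depends on the graph size.

Such networks compute $t(H,\cdot)$ for $H$ of treewidth less than $k$, by dynamic programming over a tree decomposition. They cannot separate graphs that agree in $k$-variable counting logic, and such graphs satisfy $\sim_k$ [7, 11, 13].

### 2.2 Spectral models and definable tensors

**Definition 2 (Model).** A *model* is a triple $(E,\Lambda,\mu)$. Here $E$ is a Euclidean space of dimension $d$, $\Lambda$ is a symmetric operator, and $\mu$ is a probability measure with compact support $\Omega$ and $\int xx^\top d\mu=\mathrm{Id}$. Isomorphisms are linear isometries preserving $\Lambda$ and $\mu$.

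The *spectral model of $W$ at level $\varepsilon$* is the law of $(f_1(\omega),\dots,f_d(\omega))$ for uniform $\omega$, with $\Lambda=\mathrm{diag}(\lambda_i)$. The $f_i$ are an orthonormal eigenbasis for the eigenvalues $|\lambda_i|\ge\varepsilon$ of $T_W$. Note that $d\le\varepsilon^{-2}$ and $|f_i|\le1/\varepsilon$.

**Definition 3 (Terms and types).** *Terms* in the variables $x_1,\dots,x_k$ are built from real constants and the atoms $\langle x_i,\Lambda^jx_l\rangle$, $j\ge0$. The operations are sums, products, and integration of a variable against $\mu$. Variables may be reused. Every term is a polynomial function.

The *type* of a tuple $Z\in\Omega^r$ is the list of values at $Z$ of all terms with free variables among $x_1,\dots,x_r$. We write $Z\equiv Z'$ for equality of types, possibly in different models. Two models are *equivalent* if their empty tuples have the same type.

**Definition 4 (Definability).** A tensor on $E$ of order $r\le4$ is *$Z$-definable* if its value on $Y\in\Omega^r$ depends only on the type of the concatenation $ZY$. We call the entries of $Z$ *anchors*.

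## 3 Anchors in graph limits and their drawbacks

Zhou et al. [23, Lemma 1] showed that message passing on a graphon gives equal representations to blocks exchanged by a symmetry. The same reasoning limits anchors. Consider $W(x,y)=\mathbf 1[\langle x,y\rangle>0]$ on the unit sphere of $\mathbb R^d$. Linear functions are eigenfunctions with eigenvalue $\frac12\mathbb E|x_1|\asymp d^{-1/2}$. Any $d-1$ anchors are fixed by a reflection, and the reflected direction is not definable. Hence one tuple that defines all vectors may need $\Omega(\varepsilon^{-2})$ entries.

On the sphere, however, a single anchor can be moved to any direction. Our first theorem shows that a nearly linear number of movable anchors always suffices.

**Theorem 1 (Every vector is reachable).** *Let $\kappa=\lceil C\varepsilon^{-1}\log(2/\varepsilon)\rceil$ and $k\ge2\kappa$. In every spectral model at level $\varepsilon$, each vector of $E$ is definable over some tuple of at most $\kappa$ anchors.*

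The proof is a dichotomy for each subspace that the current anchors cannot split. Either $O(1/\varepsilon)$ random anchors split it substantially, or anchors can move continuously in its directions.

## 4 Vector variables and their advantages

Theorem 1 lets $\kappa$ node variables simulate one variable ranging over all of $E$. We model such variables as follows.

**Definition 5 (Ball model).** The *ball model* of $(E,\Lambda,\mu)$ replaces $\mu$ by the uniform measure on the ball of radius $\sqrt{d+2}$. Its terms may also use the atoms $p_t(x_i)$, where $p_t(v)=\int\langle v,y\rangle^td\mu(y)$ and $t\ge1$.

**Theorem 2 (Identification with unbroken symmetries).** *Suppose that the ball models of two $d$-dimensional models are equivalent with $\lceil C\log(2d)\rceil$ variables. Then the two models are isomorphic.*

Combining the two theorems gives our main result.

**Theorem 3 (Exact recovery above level $\varepsilon$).** *Let $U\sim_kW$ be graphons and $k\ge C\varepsilon^{-1}\log^2(2/\varepsilon)$. Then their spectral models at level $\varepsilon$ are isomorphic, and $\delta_\square(U,W)\le2\varepsilon$.*

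**Corollary 1 (Size-uniform rate).** *For $k\ge2$, define*
$$\Delta(k)=\sup_{U\sim_kW}\delta_\square(U,W),\qquad \mathcal E(k)=\sup_f\,\inf_\Theta\,\sup_G|f(G)-\Theta(G)|.$$
*Here $f$ ranges over $1$-Lipschitz functions for $\delta_\square$, $\Theta$ over order-$k$ GNNs, and $G$ over finite graphs of all sizes. Both quantities lie in $[c/k,\ C\log^2k/k]$. The lower bounds already hold for the normalized maximum cut.*

## 5 Further Related Work

Böker [5] characterizes Weisfeiler–Leman equivalence of graphons. In [4] he gives a qualitative inverse counting lemma for trees. Delle Rose et al. [9] identify finite point clouds at an order linear in their dimension. For a spectral model, that dimension can be of order $\varepsilon^{-2}$.

Our proofs adapt several classical ideas:

- Lemma 6 combines the packing argument behind Jordan's theorem on finite linear groups with the dimension bound for spherical designs [10].
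- Lemma 7 follows the pattern of Singer's work on infinitesimal homogeneity [21].
- Lemma 8 uses secant varieties and the kernel-to-range argument for matrices of bounded rank [12].
- Algebras of polynomials closed under the Laplacian are studied by Mendes and Radeschi [17].

The lower bound is a reduction from Atserias and Dawar [1]. Dahan et al. [8] prove a bound of the same order for the edit distance.

## 6 Conclusions

Order $\tilde\Theta(1/\varepsilon)$ is necessary and sufficient for size-uniform approximation of cut-Lipschitz targets to accuracy $\varepsilon$. Continuous symmetries of graph limits obstruct fixed anchors, but they do not change this exponent. We leave a factor $\log^2k$ open. Our bounds concern the order only, and do not control depth, width, or the Lipschitz constants of the layers.

## References

1. A. Atserias, A. Dawar. Definable inapproximability: new challenges for Duplicator. *J. Logic Comput.*, 2019.
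2. W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
3. L. Babai, D. Grigoryev, D. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC, 1982.
4. J. Böker. Graph similarity and homomorphism densities. ICALP, 2021.
5. J. Böker. Weisfeiler–Leman indistinguishability of graphons. *Electron. J. Combin.*, 2023.
6. C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.
7. J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
8. A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.
9. V. Delle Rose et al. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. NeurIPS, 2023.
10. P. Delsarte, J. Goethals, J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.
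11. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
12. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
13. F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
14. D. Herbst, S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. ICLR, 2025.
15. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
16. H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019.
17. R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *GAFA*, 2020.
18. C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
19. C. Morris et al. Future directions in the theory of graph machine learning. arXiv:2402.02287.
20. O. Pikhurko, O. Verbitsky. Edit distance and domination within Weisfeiler–Leman classes. arXiv:2612.11574.
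21. I. Singer. Infinitesimally homogeneous spaces. *Comm. Pure Appl. Math.*, 1960.
22. S. Yao, E. Levin, M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156.
23. Y. Zhou, G. Kutyniok, B. Ribeiro. OOD link prediction generalization capabilities of message-passing GNNs in larger test graphs. NeurIPS, 2022.

# Appendix

Appendix A develops definability, and Appendix B proves two estimates for harmonic polynomials. Appendices C and D prove Theorems 1 and 2. Appendix E proves Theorem 3 and Corollary 1. We use standard facts about semialgebraic sets (dimension, smooth stratification, selection) and real matrix $*$-algebras.

## A Definitions and basic properties

The $Z$-definable operators form a unital $*$-algebra $\mathcal A_Z$. The definable vectors form a subspace $\mathrm{Fix}(Z)$, which contains the anchors. Both grow when anchors are added.

A subspace $F$ is definable if its orthogonal projection $P_F$ is. It is *irreducible* if it is minimal among nonzero definable subspaces. Spectral projections are definable, so every symmetric definable operator compresses to a scalar on an irreducible subspace. The *class* of $x$ over $Z$ is $\{y\in\Omega:Zy\equiv Zx\}$.

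The next lemma holds for models and for ball models, provided enough variables are available. Parts (b)–(d) need only a constant number beyond $|Z|$.

**Lemma 1.**

(a) *(Extension.) Let $Z\equiv Z'$. Random tuples $Y\sim\mu^s$ and $Y'\sim\mu'^s$ can be coupled so that $ZY\equiv Z'Y'$. Every $Y\in\Omega^s$ has such a partner $Y'$.*

(b) *(Transport.) The $Z$-definable tensors are exactly the tensors*
$$\int\phi(Z,y_1,\dots,y_r)\,y_1\otimes\dots\otimes y_r\,d\mu^r\tag{1}$$
*with $\phi$ a term. If $Z\equiv Z'$, some linear isometry carries each vector and operator (1) at $Z$ to the one given by the same $\phi$ at $Z'$.*

(c) *Each class over $Z$ is a compact real algebraic set. It carries a probability measure $\nu$ such that, for every $t$, $\int y^{\otimes t}d\nu=\int\phi_t(Z,y)y^{\otimes t}d\mu$ for some term $\phi_t$.*

(d) *Let $\mathcal C$ be a union of classes over $Z$ which is a smooth manifold near an entry $x$ of $Z$. Then $T_x\mathcal C$ is $Z$-definable. So is the derivative along $T_x\mathcal C$ of any scalar, vector or operator field of the form (1) over $Zy$, viewed as a function of $y$.*

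*Proof.* (a) The random types of $ZY$ and $Z'Y'$ have bounded coordinates and equal moments, hence equal laws. By compactness, the support of this law is the set of all types attained.

(b) A tensor (1) is definable because its values are given by a term. Conversely, by Stone–Weierstrass, a definable tensor $T$ is a uniform limit of terms on $\Omega^r$. Isotropy gives $T=\int T(y_1,\dots,y_r)\bigotimes_i y_i\,d\mu^r$. The tensors (1) form a finite-dimensional space, which is therefore closed.

Inner products, traces and identities between these tensors are expressed by terms. Hence transport is a well-defined isometry on vectors and a trace-preserving $*$-isomorphism on operators. Real $*$-representations with equal traces are orthogonally equivalent. Finally, $\mathrm{Fix}(Z)$ is definable and $\mathcal A_Z$-invariant, so on this subspace we may use the transport of vectors.

(c) The equations prescribing all terms in $Zy$ define an algebraic subset of $E$. They prescribe the law of $\|y-z\|^2$ for $z\sim\mu$, so this subset lies in $\Omega$. By Noetherianity, it is the zero set of one nonnegative term $\psi$. Let $\nu$ be a weak limit point of the normalized measures $(1+\max_\Omega\psi-\psi)^n\mu$. The moment formula follows from finite dimensionality, as in (b).

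(d) The case of an isolated point is trivial. Otherwise let $P$ project onto $T_x\mathcal C$. Then
$$\|Pw\|=\limsup_{y\to x,\ y\in\mathcal C}\frac{\langle w,y-x\rangle}{\|y-x\|}.$$
For $w=w_1\pm w_2$, this depends only on the type of $Zw_1w_2$, by (a). So $P$ is definable. The derivative of a field along $Pw$ is $\|Pw\|$ times the limit of its difference quotients along a sequence attaining the limsup. The same argument applies to it. ∎

The *blocks* of a unital $*$-algebra of operators are the ranges of its minimal central projections. The *weight* $w(I)$ of a block $I$ is the dimension of the commutant on $I$. Let $\mathcal A\subseteq\mathcal A'$ act on the same space. A block $J$ of $\mathcal A'$ is the *heir* of a block $I$ of $\mathcal A$ if
$$J\subseteq I,\qquad \dim J>\tfrac{19}{20}\dim I,\qquad \mathcal A'|_J=\mathcal A|_J.$$
In that case, for each $\mathcal A$-irreducible $F\subseteq I$, the space $P_JF=F\cap J$ is $\mathcal A'$-irreducible and has dimension greater than $\frac{19}{20}\dim F$.

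**Lemma 2.** *Put $\theta_{IJ}=\dim(I\cap J)/\dim I$, so that $\sum_J\theta_{IJ}=1$. Then $w(J)\le\sum_I\theta_{IJ}w(I)$. If $J$ is not an heir, the right side can be multiplied by $19/20$.*

*Proof.* The commutant of $\mathcal A'$ on $J$ is simple. Whenever $I\cap J\ne0$, it embeds unitally in a corner of the commutant of $\mathcal A$ on $I$. This corner has dimension $\theta_{IJ}^2w(I)$. The claims follow unless $J$ lies in one block $I$ with $\theta_{IJ}>19/20$.

In that case, if the embedding is onto, then $J$ is an heir by the double commutant theorem. Otherwise the image has at most half the dimension of the corner, since an algebra is free as a module over a simple unital subalgebra. ∎

## B Estimates for harmonic polynomials

We identify homogeneous polynomials with symmetric tensors. Harmonic polynomials correspond to traceless tensors. We use the Fischer inner product, in which multiplication by $v_i$ is adjoint to $\partial_i$. In degree $s$ it is $s!$ times the tensor inner product. A polynomial is *radial* if it depends only on $\|v\|$.

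Let $u$ be coordinates on an $m$-dimensional subspace $U$, and let $N_u$ count the degree in $u$. The identity
$$\|u\|^2\Delta_u=N_u(N_u+m-2)+\sum_{i<l}(u_i\partial_l-u_l\partial_i)^2$$
gives
$$\|\Delta_ug\|^2\le\langle g,N_u(N_u+m-2)g\rangle,\tag{2}$$
with equality if $g$ is $O(U)$-invariant.

**Lemma 3 (Degree reduction).** *Let $h\neq0$ be harmonic and homogeneous of degree $t$ on a space of dimension $b$. Let $\dim U=m\ge1$, $1\le j<t$ and $2m+2j<b$. Then at least one of the following holds.*

1. *One of $\Delta^{t-j}(h^2)$ and $\Delta^{t-j-1}(h^2)$ is not radial.*
2. *For some $u\in U$, the polynomial $w\mapsto h(u+w)$ on $U^\perp$ has a non-radial homogeneous part of degree at most $t-j$.*

*Proof.* Suppose that both fail. Write $h(v)=T(v^t)$ and $f_i(v)=\|T(v^i,\cdot)\|^2$, in the tensor norm. By harmonicity, $f_i$ is a positive multiple of $\Delta^{t-i}(h^2)$, and $\Delta f_{j+1}=2(j+1)^2f_j$. Hence $f_i=c_i\|v\|^{2i}$ for $i=j,j+1$, where
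$$(b+2j)\,c_{j+1}=(j+1)\,c_j>0.\tag{3}$$

For $u\in U$, the tensor $g=T(u^j,\cdot)$ is harmonic of degree $s=t-j$. It is $O(U^\perp)$-invariant because alternative 2 fails. If $g\ne0$, put $\theta=\langle g,N_wg\rangle/(s\|g\|^2)$. This is the fraction of $\|g\|^2$ whose first slot lies in $U^\perp$. Apply (2) to $\Delta_wg=-\Delta_ug$, and use $N_w^2-N_u^2=s(N_w-N_u)$. We obtain
$$(s+b-m-2)\theta\le(s+m-2)(1-\theta).$$
Since $b>2m$, this gives $\theta\le1/2$.

Thus $\Pi(u)=T(u^{j+1},\cdot)$ satisfies $\|\nabla_U\Pi\|^2\ge\frac12(j+1)^2f_j$ on $U$. Let $\gamma$ be standard Gaussian in $U$. The Hermite expansion gives $\mathbb E\|\nabla_U\Pi(\gamma)\|^2\le(j+1)\mathbb E\|\Pi(\gamma)\|^2$. Therefore $\frac12(j+1)c_j\le(m+2j)c_{j+1}$. With (3), this yields $b\le2m+2j$, a contradiction. ∎

Now consider a spectral model. Split $E=E_+\oplus E_-$ according to the sign of $\Lambda$. Let $M$ be a Hilbert-valued linear map that factors through one of $P_{E_\pm}$. Integrating $\langle Mx,My\rangle$ against $W$ gives $\operatorname{tr}(M\Lambda M^*)$. Hence, for independent $x,y\sim\mu$,
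$$\mathbb E|\langle Mx,My\rangle|\ge\varepsilon\,\mathbb E\|Mx\|^2.\tag{4}$$
Taking $M=P_F$ for a subspace $F\subseteq E_\pm$ and applying Cauchy–Schwarz gives
$$\mu\{x:P_Fx\ne0\}\ge\varepsilon\sqrt{\dim F}.\tag{5}$$

**Lemma 4.** *Let $M\neq0$ be as in (4), with values in the harmonic polynomials of degree $s\in\{2,3\}$ on a space of dimension $b$. For each $x$, let $U_x$ be the whole space or a subspace of dimension at most $b/6$. In the second case, assume that*
$$(Mx)(v)=R_x(v)+\ell_x(v)\|v\|^2,$$
*where every monomial of $R_x$ has degree at least two in the $U_x$-coordinates. If $\mathbb EP_{U_x}\preceq\eta\,\mathrm{Id}$, then $\varepsilon\le12\eta$.*

*Proof.* Put $m_x=\dim U_x$ and $D_x=\ell_x\|v\|^2$. When $U_x$ is the whole space, take $R_x=Mx$ and $D_x=0$.

Harmonicity gives $\Delta R_x=-2(b+2s-4)\ell_x$. Only derivatives along $U_x$ contribute to $\Delta R_x$. So (2) gives
$$\|D_x\|^2=\frac{\|\Delta R_x\|^2}{2(b+2s-4)}\le\frac{3m_x}{b}\|R_x\|^2.$$
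Each $D_x$ is orthogonal to all harmonic polynomials. Hence $\|R_x\|^2\le2\|Mx\|^2$ and
$$\langle Mx,My\rangle=\langle R_x,R_y\rangle-\langle D_x,D_y\rangle.$$
By Cauchy–Schwarz, $\mathbb E|\langle D_x,D_y\rangle|\le3\eta\,\mathbb E\|R_x\|^2$.

Split $R_x$ into at most three orthogonal tensors $R_x^\alpha$, each with two specified slots in $U_x$. Given $\alpha$ and $\beta$, pick distinct specified slots $i$ for $\alpha$ and $l$ for $\beta$. Projections on different slots commute, so
$$|\langle R^\alpha_x,R^\beta_y\rangle|\le\|P_{U_y}^{(l)}R_x^\alpha\|\,\|P_{U_x}^{(i)}R_y^\beta\|.$$
The expectation of the right side is at most $\eta(\mathbb E\|R^\alpha_x\|^2\,\mathbb E\|R_y^\beta\|^2)^{1/2}$. Summing gives $\mathbb E|\langle R_x,R_y\rangle|\le3\eta\,\mathbb E\|R_x\|^2$. Now apply (4). ∎

## C Proof of Theorem 1

### C.1 Preparation

Put $L=\lceil400/\varepsilon\rceil$ and $\eta_0=\varepsilon/200$. Fix anchors $S$ and an $S$-irreducible space $F\subseteq E_\pm$ of dimension $a\ge100$.

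For $Z$ extending $S$, let $F_Z$ be the $Z$-irreducible subspace of $F$ of dimension greater than $a/2$. There is at most one. Set $F_Z=0$ if there is none.

Every $Z$-definable operator on $F$ preserves $F_Z$. Indeed, its off-diagonal part $B:F_Z\to F\ominus F_Z$ has $B^*B$ scalar and singular. It follows that $F_Z$ decreases as $Z$ grows, and that $F_Z$ is orthogonal to each definable subspace of $F$ of dimension at most $a/2$.

We also set $F_Z=0$ when $|Z|>\kappa$. For a large enough constant in $\kappa$, all tuples to which we apply Lemma 1 are short enough.

Let $\tau(Z)$ be the expected number of independent random anchors that must be appended to $Z$ before $F_Z$ becomes zero. Monotonicity gives two rules:

- If $F_{ZY}=0$ with probability at least $1/2$ for $Y\sim\mu^L$, then $\tau(Z)\le2L$.
- If $\tau(Zx)\le t$ on a set of measure $\beta$, then $\tau(Z)\le t+1/\beta$.

Suppose that $F_Z\ne0$. Write $b=\dim F_Z$ and $U_x=F_Z\ominus F_{Zx}$. Then $P_{F_Z}x\in U_x$. By Lemma 1(a,b), the averages $\mathbb EP_{U_x}$ and $\mathbb EP_{F_{ZY}}$ are $Z$-definable. They are therefore scalar on $F_Z$. Write $\mathbb EP_{U_x}=\eta(Z)P_{F_Z}$.

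A fixed tensor is *robust over $Z$* if it is $ZY$-definable with probability at least $3/4$ for $Y\sim\mu^L$.

**Lemma 5.**

(a) *If $\eta(Z)\ge\eta_0$, or if there is a robust non-scalar symmetric operator on $F_Z$, then $\tau(Z)\le2L$.*

(b) *If there is a robust non-radial homogeneous polynomial on $F_Z$ of degree at most four, then $\tau(Z)\le4L$.*

*Proof.* (a) For $V\subseteq F_Z$ we have $\dim(V\cap F_{Zx})\le\dim V-\operatorname{tr}(P_VP_{U_x})$. In the first case, iterating gives $\mathbb E\dim F_{ZY}\le(1-\eta_0)^La\le a/4$.

In the second case, choose a unit vector $e$ in an eigenspace of dimension at most $a/2$. Then $e\perp F_{ZY}$ with probability at least $3/4$. Since $\mathbb EP_{F_{ZY}}$ is scalar, again $\mathbb E\dim F_{ZY}\le a/4$.

In both cases $F_{ZY}=0$ with probability at least $1/2$.

(b) We may assume that $\eta(Z)<\eta_0$. The set of $x$ with $\dim U_x>b/6$ then has measure at most $6\eta_0$. Replace $U_x$ by $F_Z$ on this set and on any further set of measure less than $\varepsilon/25$. The mean projection stays below $7\eta_0+\varepsilon/25<\varepsilon/12$. Consequently, for every $M$ as in Lemma 4, the decomposition in that lemma fails on a set of measure at least $\varepsilon/25$.

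First let $M$ be a robust nonzero linear map from $F$ to traceless symmetric operators on $F_Z$. Write $Mx$ for $M(P_Fx)$. Suppose that $Mx$ and $(Mx)^2$ both compress to scalars on $F_{Zx}\ne0$. Then the off-diagonal part $B$ of $Mx$ has $B^*B$ scalar and singular, so $B=0$. Hence $Mx$ has the decomposition in Lemma 4. Where the decomposition fails, (a) therefore applies to $Zx$. We get $\tau(Z)\le3L$.

Next let $T\ne0$ be a robust harmonic quartic, and put $Mx=T(P_{F_Z}x,\cdot,\cdot,\cdot)$. Suppose that every slice of $Mx$ compresses to a scalar on $F_{Zx}$. Use coordinates $u\in U_x$ and $w\in F_{Zx}$. The part of $Mx$ of degree two in $w$ is $\ell(u)\|w\|^2$. The part of degree three vanishes, because a tensor $\ell'(w_1)\langle w_2,w_3\rangle$ is symmetric only if $\ell'=0$. So $Mx$ has the decomposition in Lemma 4. Where the decomposition fails, the traceless compressed slices give a map over $Zx$ as in the preceding paragraph. We get $\tau(Z)\le4L$.

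A non-radial polynomial of degree at most four has a nonzero harmonic component of degree between one and four. Degrees one and two give a non-scalar operator. Degrees three and four were treated above. ∎

Suppose now that $\tau(S)>4L$. By Lemma 5(b), the definable quartic $\int_{P_Fx\ne0}\langle v,x\rangle^4\|P_Fx\|^{-4}d\mu$ is radial on $F$. Conditionally on $P_Fx\ne0$, every unit coordinate of $P_Fx/\|P_Fx\|$ then has second moment $1/a$ and fourth moment $3/(a(a+2))$. Cauchy–Schwarz and (5) give
$$\mu\{x:\langle v,x\rangle\ne0\}\ge\varepsilon\sqrt a/3\qquad(0\neq v\in F).$$
A Chernoff bound now shows that, for every $U\subseteq F$ with $\dim U\le\sqrt a$,
$$\Pr_{Y\sim\mu^L}\big[\{P_Uy:y\in Y\}\text{ spans }U\big]\ge1-e^{-\sqrt a}.\tag{6}$$
If $U$ is $Z$-definable, this event implies $U\subseteq\mathrm{Fix}(ZY)$.

Let $Q_x$ be the projection onto $V_x=F\ominus F_{Sx}$. By transport, $y\mapsto Q_y$ agrees with a polynomial field on each class over $S$.

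**Lemma 6.** *Assume that $\tau(S)>4L$, $P_Fx\ne0$ and $\dim V_x\le\sqrt a$. Let $\mathcal C$ be the class of $x$ over $S$. If $Q$ is constant on a neighborhood of $x$ in $\mathcal C$, then $\tau(Sx)\le5L$.*

*Proof.* *Step 1: a non-radial polynomial.* By extension, $Q$ is locally constant at every point of $\mathcal C$. By compactness, $P_F\mathcal C$ lies in finitely many subspaces of dimension at most $m=\lfloor\sqrt a\rfloor$. So some nonempty relatively open subset of $P_F\mathcal C$ lies in one of them.

For $y\in\mathcal C$, let $\rho(y)$ be the supremum of the radii $r$ for which the points of $P_F\mathcal C$ at distance less than $r$ from $P_Fy$ span at most $m$ dimensions. Extension with $m+1$ points shows that $\rho$ is constant on $\mathcal C$, and thus positive. It is finite, because $P_F\mathcal C$ spans $F$ by Lemma 1(c) and irreducibility.

Choose $y\in\mathcal C$ with $\|P_F(y-x)\|<2\rho$ and $P_Fy\notin V_x$. Let $\mathcal C'$ be its class over $Sx$, and let $\nu$ be the measure on $\mathcal C'$ from Lemma 1(c). A maximal $\rho$-separated subset of $P_F\mathcal C'$ has at most $5^a$ points. Hence the projections of $\mathcal C'$ to $F_{Sx}$ are nonzero and lie in at most $5^a$ subspaces of dimension at most $m$.

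Put $s=7a$ and $b=\dim F_{Sx}\ge a-m$. Then
$$\binom{s+b-1}{b-1}\Big/\binom{s+m-1}{m-1}=\prod_{i=m}^{b-1}\Big(1+\frac si\Big)\ge8^{0.8a}>5^a.$$
So some nonzero form $g$ of degree $s$ on $F_{Sx}$ vanishes at all these projections.

The polynomial $\int\langle v,y\rangle^{2s}d\nu(y)$ on $F_{Sx}$ is nonzero. If it were radial, the projected moments of degree $2s$ would be a positive multiple of the Gaussian moments. This would give $\int g(P_{F_{Sx}}y)^2d\nu>0$, which is false. So the polynomial has a nonzero harmonic component $h$ of degree $t\in[1,14a]$.

*Step 2: definability of polynomials.* Say that a polynomial has *width $r$ over $Z$* if it is a linear combination of expressions
$$\|v\|^{2e}\int\phi(Z,y_1,\dots,y_r)\prod_i\langle v,y_i\rangle^{e_i}\,d\mu^r$$
with $\phi$ a term. On a definable subspace, the following operations preserve the width:

- taking homogeneous parts and Laplacians, and hence harmonic components;
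- substituting $v=u+w$, where $u$ is definable and $w$ ranges over a definable subspace orthogonal to $u$.

Squaring doubles the width. Our polynomial $h$ has width one over $Sx$.

*Step 3: reducing the degree.* Start from $Z=Sx$. Run two phases, first with $j=\lceil\sqrt a\rceil$ and then with $j=1$. A phase ends when $t\le2j+2$. Stop altogether if $F_Z=0$ or $\eta(Z)\ge\eta_0$.

If alternative 1 of Lemma 3 holds, replace $h$ by a nonzero harmonic component of positive degree of the non-radial polynomial there. This ends the phase.

Otherwise, wait for a random anchor $z$ with $1\le\dim U_z\le\sqrt a$, and append it to $Z$. By (5) and Markov's inequality, such anchors have measure at least $\varepsilon\sqrt{a/2}-\eta_0\sqrt a\ge\varepsilon\sqrt a/2$. Lemma 3 applies because $4\sqrt a+2<a/2$. Its alternative 2 gives a nonzero harmonic polynomial on the new $F_Z$, of degree in $[1,t-j]$.

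We append at most $16\sqrt a$ anchors, so the expected waiting time is at most $32/\varepsilon\le L$. If both phases finish, the final polynomial has degree at most four. It has width at most four over $ZY$ whenever all the subspaces $U_z$ that we used lie in $\mathrm{Fix}(ZY)$. By (6), this fails with probability at most $16\sqrt a\,e^{-\sqrt a}<1/4$. So the polynomial is robust.

Lemma 5 bounds the remaining expected time by $4L$, however the procedure stopped. ∎

### C.2 Completion of the proof

We treat $E_+$ and then $E_-$. We maintain anchors $S$ and an $S$-definable subspace $R$ still to be covered, starting from $R=E_\pm$. Let $\Psi$ be the total weight of the blocks of $P_R\mathcal A_SP_R$ on $R$. Initially $\Psi\le d^2$. We describe one round.

Each block $I$ is an orthogonal sum of $q$ irreducible spaces of a common dimension $a$, related by definable isometries. Choose an irreducible $F\subseteq I$ such that $P_Fx\ne0$ for almost every $x$ with $P_Ix\ne0$. By Fubini's theorem, the range of a generic linear combination of those isometries will do. Write $I=\bigoplus_{l\le q}\iota_lF$ with $S$-definable isometries $\iota_l$.

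Call $I$ *small* if $a<100$. Otherwise call it *fast* if $\tau(S)\le6L$ and *slow* if $\tau(S)>6L$.

*Slow blocks have movable anchors.* For a slow block, (5) and Lemma 5(a) give $\varepsilon\sqrt{qa}\le\eta(S)a<\eta_0a$. Hence $q\le a$. Call $x$ *good* for $I$ if
$$P_Fx\ne0,\qquad\dim V_x\le\sqrt a,\qquad\tau(Sx)>5L.$$
The last condition fails on a set of measure less than $1/L$. So the good anchors have measure at least
$$\varepsilon\sqrt{qa}-\eta_0\sqrt a-1/L\ge\varepsilon q/2.$$
A random $L$-tuple therefore has at least $q$ good entries with probability at least $3/4$. Fix an $L$-tuple $X$ for which this happens for blocks carrying at least $3/4$ of the slow weight.

Goodness depends only on the class over $S$. By Lemma 6, $Q$ is nowhere locally constant on a good class. Replace each entry $x$ of $X$ by a point of its class $\mathcal C_x$ where $\mathcal C_x$ is smooth and where $dQ\ne0$ for every block for which $x$ is good. Such a point exists, since these finitely many conditions are open and dense on a smooth part of $\mathcal C_x$.

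For good $x$, the derivative of the projection $Q$ maps $V_x$ into $F_{Sx}$. Choose $u_{I,x}\in V_x$ such that $v\mapsto(\partial_vQ)u_{I,x}$ is nonzero on $T_x\mathcal C_x$. By (6) and Lemma 1(d), the projection onto its range is robust over $Sx$. Since $\tau(Sx)>2L$, Lemma 5(a) gives
$$\{(\partial_vQ)u_{I,x}:v\in T_x\mathcal C_x\}=F_{Sx}.\tag{7}$$

*Progress in one round.* Draw $Y\sim\mu^{12L}$ and put $Z=SXY$. A block *succeeds* in the following cases:

- It is small and $I\subseteq\mathrm{Fix}(Z)$. By (5) applied to lines, the expected time to span $F$ is at most $100/\varepsilon$. So this has probability at least $1/2$.
- It is fast and $F_Z=0$. This has probability at least $1/2$ by Markov's inequality.
- It is slow and has $q$ good entries $x$ with $V_x\subseteq\mathrm{Fix}(Z)$. Given $q$ good entries, this has probability at least $1-ae^{-\sqrt a}\ge3/4$.

Fix $Y$ such that the successful blocks carry at least half the weight.

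For each successful slow block, assign its $q$ chosen entries to the $q$ isometries. Write $\iota_{I,x}$ for the isometry assigned to $x$. For $y\in\mathcal C_x$, define
$$\xi_x(y)=\sum_I\iota_{I,x}\,Q^I_y\,u_{I,x},$$
where the sum runs over the blocks that chose $x$. This vector is $Zy$-definable. The range $\mathcal T_x\subseteq R$ of $d\xi_x$ at $x$ is $Z$-definable by Lemma 1(d).

Let $J$ be the heir of a successful slow block $I$, for the algebras compressed to $R$. Since $P_J$ is central, (7) gives
$$\mathcal T_x\supseteq P_J\mathcal T_x=\iota_{I,x}P_JF_{Sx}=\iota_{I,x}(F\cap J).$$
Here we used $F\cap J=F_Z\subseteq F_{Sx}$. Summing over the $q$ entries shows that $J\subseteq\sum_x\mathcal T_x$. Heirs of successful small blocks lie in $\mathrm{Fix}(Z)$, and successful fast blocks have no heir.

Remove the heirs of successful blocks from $R$, and replace $S$ by $Z$. By Lemma 2, the new total weight is at most $\frac{39}{40}\Psi$.

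*Reaching every vector.* After $O(\log(2d))$ rounds for each sign, $R=0$. The final tuple $Z$ has length at most $\kappa/2$. Summing over the entries of all rounds, we have
$$E=\mathrm{Fix}(Z)+\sum_x\mathcal T_x.$$
Thus the map
$$(u,(y_x)_x)\mapsto u+\sum_x\big(\xi_x(y_x)-\xi_x(x)\big),\qquad u\in\mathrm{Fix}(Z),\ y_x\in\mathcal C_x,$$
is a submersion at $(0,(x)_x)$. Its image contains a neighborhood of $0$. Each value is definable over $Z$ together with the points $y_x$, which is at most $\kappa$ anchors. Scaling gives every vector of $E$. ∎

## D Proof of Theorem 2

We work in a ball model. For anchors $Z$, put $\mathcal N=\mathrm{Fix}(Z)^\perp$. Let $G_Z$ be the group of orthogonal maps that commute with $\mathcal A_Z$ and fix $\mathrm{Fix}(Z)$ pointwise. It is a product of groups $K_I$, one for each block $I\subseteq\mathcal N$ of $\mathcal A_Z$. Each $K_I$ is a full orthogonal, unitary or symplectic group and acts trivially outside $I$. Call $I$ *settled* if $K_I$ preserves every $p_t$.

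A tuple $Z=Sx$ is *regular* if $x$ is interior and the $x$-gradients of terms span a space of maximal dimension at $x$. Given $S$, this holds for almost every $x$. By the constant rank theorem, the class $\mathcal C$ of $x$ over $S$ is then a manifold near $x$, with these gradients as its normals. They are definable by Lemma 1(d). Hence $\mathcal N\subseteq T_x\mathcal C$.

### D.1 Preparation

**Lemma 7.** *Let $Z=Sx$ be regular and let $K=K_I$ be nonabelian. If every definable tensor of order three vanishes on $I\otimes\mathcal N\otimes\mathcal N$, then $I$ is settled.*

*Proof.* Contracting a definable tensor of order three with a definable vector gives a definable operator. So the hypothesis, applied in all orders of the slots, makes every such tensor $K$-invariant.

By Lemma 1(b), the definable vectors and operators at $Sy$, for $y\in\mathcal C$ near $x$, are obtained from those at $Sx$ by an orthogonal map $h(y)$. A local section of the orbit map lets us choose $h$ smooth, with $h(x)=\mathrm{Id}$. Put $\Gamma_v=\partial_vh$. After multiplying $h$ on the right by elements of $G_Z$, we may assume that each $\Gamma_v$ is orthogonal to the Lie algebra $\mathfrak g$ of $G_Z$.

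For definable fields $B$ and $u$, we have $\partial_vB=[\Gamma_v,B]$ and $\partial_vu=\Gamma_vu$. As tensors with $v\in\mathcal N$, these are definable and thus $K$-invariant. It follows that $g\Gamma_vg^{-1}-\Gamma_{gv}\in\mathfrak g$ for $g\in K$. This difference is also orthogonal to $\mathfrak g$. Therefore
$$g\Gamma_vg^{-1}=\Gamma_{gv}\qquad(g\in K,\ v\in\mathcal N).\tag{8}$$

Fix $p=p_t$. We prove by induction on $j$ that $\nabla^jp(u)$ is $K$-invariant for all $u\in\mathrm{Fix}(Z)$. We do so simultaneously at all regular points of $\mathcal C$, where the hypotheses hold by transport. For $j=1$, extension shows that $p(u+sw)$ depends only on the type of $Zw$, for small $u$ and $s$. So $\nabla p(u)$ is definable, and homogeneity extends this to all $u\in\mathrm{Fix}(Z)$.

Assume the claim for $j$. Put $T=\nabla^{j+1}p(u)$, and let $D$ be $T$ minus its $K$-average. Brackets denote contraction with a vector. The tensor $h(y)^{-1}\cdot\nabla^jp(h(y)u)$ is $K$-invariant for all $y\in\mathcal C$ near $x$. Differentiating shows that
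$$T[\Gamma_vu]-\Gamma_v\cdot\nabla^jp(u)$$
is $K$-invariant for every $v\in\mathcal N$. By (8), both $v\mapsto\Gamma_vu$ and the second term are equivariant. Subtracting the $K$-average of this linear map of $v$ shows that each $D[\Gamma_vu]$ is $K$-invariant.

Differentiating the induction hypothesis in $u$ gives $D[w]=0$ for $w\in\mathrm{Fix}(Z)$. Also $\Gamma_vx=v$. So for $u$ near $x$, the vectors $\Gamma_vu$ and $\mathrm{Fix}(Z)$ span $E$. For such $u$, every slice $D[w]$ is invariant, and hence $(g\cdot D)[w]=D[g^{-1}w]$.

The tensor $g\cdot D$ is symmetric, so $D[gw,w']=D[w,gw']$ for all $g\in K$. Therefore
$$D[gg'w,w']=D[w,g'gw']=D[g'gw,w'].$$
The ranges of the operators $gg'-g'g$ span a nonzero subspace of $I$ that is invariant under both $\mathcal A_Z$ and $K$. This subspace is $I$. Thus $D[w]=0$ for $w\in I$, and $D$ is $K$-invariant. Its average is zero, so $D=0$. Since $D$ is polynomial in $u$, this holds for all $u\in\mathrm{Fix}(Z)$.

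Taylor's formula now shows that $K$ preserves $p$. ∎

**Lemma 8.** *If a $Z$-definable tensor $T$ is nonzero on $I\otimes\mathcal N\otimes\mathcal N$, then for almost every $z$ the block $I$ has no heir in $\mathcal A_{Zz}$.*

*Proof.* Restrict $T$ to a product $F\otimes F'\otimes F''$ of irreducible spaces on which it is nonzero, with $F\subseteq I$ and $F',F''\subseteq\mathcal N$. Let their dimensions be $a$ and $a'\le a''$.

*Case 1: $a''\le a/8$.* Let $\Sigma_m\subseteq F$ be the set of sums of $m$ vectors $T(\cdot,v,w)$, with $v\in F'$ and $w\in F''$. These sets are semialgebraic cones. Their dimensions grow by at most $a/4$ at each step, and by irreducibility they eventually fill $F$. Choose $m$ with $a/4\le\dim\Sigma_m\le a/2$.

Membership in $\Sigma_m$ depends only on the type over $Z$. This follows by induction on $m$. If $z=z_1+T(\cdot,v,w)$ with $z_1\in\Sigma_{m-1}$, apply extension to the three points $s^2z_1$, $sv$, $sw$ for small $s>0$.

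Take an interior point $z_0$ of the ball at which $\Sigma_m$ is a manifold of top dimension. By Lemma 1(b,d), the projection onto its tangent space is the value at $z_0$ of a polynomial field $B(z)$ of symmetric $Zz$-definable operators on $F$. Having an eigenvalue of multiplicity greater than $3a/4$ is an algebraic condition. It fails at $z_0$, and hence almost everywhere. This excludes an heir.

*Case 2: $a''>a/8$.* Put $M(z)=T(\cdot,P_{F'}z,\cdot):F\to F''$. Let $\mathcal D$ be the space of $Z$-definable maps $F\to F''$. Each $M(z)$ is orthogonal to $\mathcal D$, because $F'$ contains no nonzero definable vector.

If an heir exists, then $\operatorname{rank}(M(z)-B_z)\le a/20$ for some $B_z\in\mathcal D$. Suppose that this rank condition holds on a set of positive measure. By semialgebraic selection, there is an open set on which $B_z$ is smooth and the rank is constant. At a point of this set, let $P$ project onto the kernel and $P''$ onto the orthogonal complement of the range. The derivative of a family of constant rank maps the kernel into the range, so
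$$P''\big(M(v)-\partial_vB\big)P=0\qquad\text{for all }v.$$

Let $A$ be either of the families $(M(e_i))_i$ and $(\partial_{e_i}B)_i$, where $(e_i)$ is an orthonormal basis. Both $\sum_iA_i^*A_i$ and $\sum_iA_iA_i^*$ are definable, and hence scalar. In the Frobenius norm,
$$\|A-P''AP\|^2\le\big(\tfrac1{20}+\tfrac8{20}\big)\|A\|^2.$$
The two families have the same compression and are orthogonal. Therefore
$$\|M\|^2+\|\partial B\|^2=\|M-\partial B\|^2\le\tfrac{18}{20}\big(\|M\|^2+\|\partial B\|^2\big).$$
This contradicts $M\ne0$. ∎

### D.2 Completion of the proof

*Settled blocks stay settled.* Let $I$ be settled, and add an anchor $z$. Then $\mathcal A_ZP_Iz\subseteq\mathrm{Fix}(Zz)$. Put $I'=I\ominus\mathcal A_ZP_Iz$. The reflection $\mathrm{Id}-2P_{I'}$ lies in $K_I$, so it is a symmetry of the ball model. It fixes $Zz$, and therefore commutes with $\mathcal A_{Zz}$. Thus $I'$ is a sum of blocks of $\mathcal A_{Zz}$. Their groups lie in $K_I$, so they are settled.

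*Unsettled blocks lose weight.* Let $Z$ be regular and let $I$ be unsettled. If $K_I$ is abelian, then $I$ is a simple $\mathcal A_Z$-module. So $I\subseteq\mathrm{Fix}(Zz)$ whenever $P_Iz\ne0$. If $K_I$ is nonabelian, Lemmas 7 and 8 show that $I$ has no heir for almost every $z$.

Choose $z$ outside these null sets, with $Zz$ regular. By Lemma 2, the total weight of the unsettled blocks is multiplied by at most $19/20$. This weight is an integer that starts at most at $d^2$. So there is a tuple $Z$ of length $O(\log(2d))$ such that $G_Z$ preserves every $p_t$.

*The isomorphism.* Take $Z'\equiv Z$ in the other ball model. Let $g:E'\to E$ be the isometry from Lemma 1(b). It intertwines $\Lambda'$ and $\Lambda$.

Given $z'$ in the ball, choose $z$ with $Zz\equiv Z'z'$, and let $\tilde g$ be the isometry for these longer tuples. Then $\tilde gz'=z$ and $\tilde gg^{-1}\in G_Z$. Hence
$$p_t(gz')=p_t(z)=p'_t(z').$$
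The compactly supported measures $g_*\mu'$ and $\mu$ have the same moments, so they are equal. ∎

## E Proofs of Theorem 3 and Corollary 1

### E.1 Proof of Theorem 3

*The spectral models are equivalent.* An atom is the kernel of $T_W\psi(T_W)T_W$, where $\psi(\lambda)=\lambda^{j-2}\mathbf 1[|\lambda|\ge\varepsilon]$. The function $\psi$ is continuous on the union of the two spectra and vanishes near zero. Approximate it there by polynomials without constant term. The rows of a graphon have $L^2$-norm at most one, so the kernels converge uniformly.

A closed term is thus a limit of linear combinations of homomorphism densities, with the same coefficients for $U$ and $W$. The patterns arise from multigraphs of treewidth less than $k$ by replacing each edge with a path of length at least three. They are simple and have treewidth less than $k$. So the models are equivalent. In particular, they have the same dimension $d=\int\|x\|^2d\mu$. If $d=0$, they are trivially isomorphic.

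*The ball models are equivalent.* Let $r=O(\log(2d))$ be the number of variables in Theorem 2. Our assumption gives $k\ge3r\kappa$. Call $\xi\in E^r$ and $\xi'\in E'^r$ *related* if there are $Z\equiv Z'$ of length at most $r\kappa$ such that $\xi$ is $Z$-definable and $\xi'$ is its transport. Call a pair of polynomials $(\phi,\phi')$ *matched* if they agree on related tuples.

The atoms of the ball models are matched. Sums, products and setting an entry to zero preserve matching. We show that the Laplacian in the $i$-th entry does too.

Take related tuples with anchors $Z\equiv Z'$. Couple $y\sim\mu$ and $y'\sim\mu'$ so that $Zy\equiv Z'y'$. Replace $\xi_i$ and $\xi'_i$ by $\xi_i+sy$ and $\xi'_i+sy'$. By Theorem 1, the new tuple in $E^r$ is definable over some $Z_1$ of length at most $r\kappa$. Extension gives $Z_1'$ with $ZyZ_1\equiv Z'y'Z'_1$. So the new tuples are related through $Z_1$ and $Z_1'$.

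Hence $\partial_y^2\phi(\xi)=\partial_{y'}^2\phi'(\xi')$. By isotropy, averaging gives $\Delta_i\phi(\xi)=\Delta_i\phi'(\xi')$.

The average of a polynomial over the ball is a linear combination of its iterated Laplacians at zero, with coefficients depending only on $d$. So all terms of the ball models are matched, and the ball models are equivalent. By Theorem 2, the spectral models are isomorphic.

Couple the latent variables of $U$ and $W$ through this isomorphism. The spectral parts above $\varepsilon$ then coincide. Each remainder has operator norm, and hence cut norm, at most $\varepsilon$. Thus $\delta_\square(U,W)\le2\varepsilon$. ∎

### E.2 Proof of Corollary 1

*Upper bounds.* Theorem 3 gives $\Delta(k)\le\delta:=C\log^2k/k$.

Graphon space is compact [15]. So there are $\gamma>0$ and a finite vector $\mathbf t$ of densities of treewidth less than $k$ such that $\|\mathbf t(U)-\mathbf t(W)\|_\infty\le\gamma$ implies $\delta_\square(U,W)\le2\delta$. Define the continuous function
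$$g(z)=\min_U\big(f(U)+\|z-\mathbf t(U)\|_\infty/\gamma\big).$$
Since $\delta_\square\le1$, we have $f-2\delta\le g\circ\mathbf t\le f$. An order-$k$ GNN computes $g\circ\mathbf t$ on all graphs. Its features stay in compact sets independent of the graph size. Its maps can therefore be replaced by multilayer perceptrons at arbitrarily small extra error.

*Lower bounds.* Atserias and Dawar [1, Section 3] construct, for all large $k$, two 3XOR systems with the following properties. Each has $M=O(k)$ equations and $O(M)$ variables. They agree in $k$-variable counting logic, as incidence structures of variables and equations. One is satisfiable, and every assignment violates at least $M/3$ equations of the other.

Write an equation as $x_1x_2x_3=b$ over $\{\pm1\}$. Introduce a global variable $z$ and a private variable $w$ for each equation. For $z=1$,
$$\min_{w=\pm1}\big(b(x_1+x_2+x_3)-z-2w\big)^2=4\cdot\mathbf 1[x_1x_2x_3\ne b].$$
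The square equals $8$ plus twice a sum of fourteen signed products $\pm\alpha\beta$ of distinct variables.

Build a simple graph with one node per variable. Join $\alpha$ and $\beta$ by a new path of length three for each product $+\alpha\beta$, and by a new path of length two for each product $-\alpha\beta$. After optimizing its inner nodes, a path contributes to a cut a constant minus half its signed product. By the global sign symmetry we may take $z=1$. The maximum cut is therefore a constant minus the least number of violated equations.

This constant depends only on the numbers of equations of each sign, which agree for the two systems. A winning strategy in the bijective pebble game on the systems lifts to the graphs, by mapping each gadget to the gadget of the image equation. So the graphs agree in $k$-variable counting logic.

Both graphs have $O(M)$ nodes, and their maximum cuts differ by at least $M/3$. The $1$-Lipschitz function $f(W)=\sup_A\int_{A\times A^c}W$ thus differs on them by $\Omega(1/k)$. Every order-$k$ GNN gives them the same output. This proves both lower bounds for large $k$, and monotonicity in $k$ covers the remaining values. ∎
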